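\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\MA}{\operatorname{MA}}

\begin{document}
\title{The Tradeoff Between Service Regularity and Backlog in Throughput-Optimal Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming traffic needs both stable queues and regularly spaced service. Li, Li and Eryilmaz gave a throughput-optimal scheduler whose service regularity is within a network-dependent factor of a lower bound, the factor being two in special cases. We study their model, with bounded i.i.d.\ arrivals and channels and positive link weights, and ask how much backlog is needed to come within $\delta$ of the \emph{optimal} regularity. We give a throughput-optimal policy that needs no prior statistics and does so with mean backlog $O(1/\delta)$ in every network.

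We then determine the order of the least possible backlog for almost every arrival rate vector in two classes of networks, assuming that each link has zero arrivals with positive probability. In the first class, which includes independent fading with outages on every link, it is $O(1)$ or $\Theta(\log(1/\delta))$. In the second, where no link has outages, it is $O(1)$, $\Theta(\log(1/\delta))$ or $\Theta(1/\delta)$, and the last case can hold on an open set of rates. The same policy attains each of these orders. For a fixed network its running time is polynomial in $1/\delta$, but it is exponential in the number of links.
\end{abstract}

\section{Introduction}

A video receiver is sensitive to the gaps between its transmissions as well as to its long-run rate. Maximum-weight scheduling \cite{TE} supports every rate vector inside the capacity region, but it can make those gaps very uneven. Li, Li and Eryilmaz \cite{LLE} showed that the second moment of the inter-service time is captured by the mean of the time-since-last-service (TSLS) counter. Their Regular Service Guarantee (RSG) Algorithm adds $\gamma$ times this counter to the weight of each link. It is throughput-optimal with backlog $O(\gamma)$, and its regularity is at most a network-dependent multiple of a lower bound, plus $O(1/\gamma)$. Its heavy-traffic behavior is studied in \cite{LLE2}.

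The same counter has since been studied as the age of information. Low-complexity policies are known to be within a factor of two of optimal in single-hop networks with throughput constraints \cite{KSM}. Under general interference and without such constraints, a factor of two is proved in \cite{TKM1} for unobserved channels, and a factor of four in \cite{TKM2} for observed channels. Wang and Hou \cite{WH} obtain optimality for a second-order approximation of age in homogeneous multichannel systems, and \cite{SSYM} studies age against queue length for a single queue. The closest general method is that of Neely and Supittayapornpong \cite{NS}. For a finite controlled Markov chain with forced renewals at a fixed rate, it comes within $\delta$ of the optimal cost with backlog $O(1/\delta)$.

Sharp tradeoffs are known for costs, such as power, that depend only on the current action and channel. These include the square-root law of Berry and Gallager \cite{BG} and Neely's logarithmic law for piecewise linear cost functions \cite{N07,N14}; see \cite{QV} for related results on controlled arrivals. Two obstacles prevent their use here. With outages, the counters are unbounded, so the optimal cost is the value of an infinite linear program and is not known to be piecewise linear. Without outages, moving from one optimal service pattern to another can itself be costly. We are not aware of earlier matching bounds for regularity or age in networks. Our contributions are as follows.

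\noindent $\bullet$ We give a throughput-optimal policy that uses no prior statistics (cf.\ Section~\ref{sec:alg}). In every network, and at every rate vector inside the capacity region, it comes within $\delta$ of the optimal regularity with backlog $O(1/\delta)$. This replaces the factor of \cite{LLE} by one, with the same order of backlog.

\noindent $\bullet$ For a class of networks that includes independent ON-OFF fading under arbitrary interference, we show that backlog $O(\log(1/\delta))$ suffices at almost every rate vector (cf.\ Section~\ref{sec:ub}). This is exponentially smaller than the order in \cite{NS}. The main step is to show that the optimal regularity is affine near almost every rate vector.

\noindent $\bullet$ We prove lower bounds that hold for all policies (cf.\ Section~\ref{sec:lb}). If each link has zero arrivals with positive probability, they match the upper bounds at almost every rate vector, both in the class above and in networks without outages.

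\noindent $\bullet$ We exhibit a non-fading network in which every policy needs backlog $\Omega(1/\delta)$ on an open set of rates (cf.\ Section~\ref{sec:ex}). Thus the general bound cannot be improved.

Our policy borrows frame-based drift-plus-penalty control from \cite{NS} and the form of its Lyapunov function from \cite{LLE}. The analysis uses buffer partitioning \cite{BG,N07}, occupation measures \cite{Alt} and the vanishing-discount method \cite{Sen}. The policy needs far more computation than the RSG Algorithm, and our constants depend on the network and on the arrival distribution.

\section{System Model}\label{sec:model}

We use the model of \cite{LLE}. There are $L$ links and a set $\cS\subseteq\{0,1\}^L$ of feasible schedules, closed under switching links off. The arrivals $A[t]$ and the channel rates $C[t]$ are independent i.i.d.\ sequences of nonnegative integer vectors, with entries at most $A_{\max}$ and $C_{\max}$. Let $\lambda=\E A[t]$ and $\pi(c)=\Pr\{C[t]=c\}$. Only channel states with $\pi(c)>0$ are considered. A policy chooses $S[t]\in\cS$ from the past, the current state $C[t]$, and independent randomness.

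Link $l$ is \emph{available} if $C_l[t]>0$ and is \emph{served} if $C_l[t]S_l[t]>0$. The queues and the TSLS counters start at zero and follow
\begin{align*}
Q_l[t+1]&=Q_l[t]+A_l[t]-C_l[t]S_l[t]+N_l[t],\\
T_l[t+1]&=(T_l[t]+1)\,\one\{C_l[t]S_l[t]=0\},
\end{align*}
where $N_l[t]=(C_l[t]S_l[t]-Q_l[t]-A_l[t])^+$ is the unused service. We write $X=(Q,T)$, and use $|\cdot|$ and $\|\cdot\|$ for the $\ell^1$ and Euclidean norms.

The capacity region $\cR$ consists of the vectors $(\E[C_lS_l])_l$ produced by randomized rules that look only at the current channel. We always take $\lambda\in\Int\cR$. We fix one such rule $p_0$ with rates $\lambda+\epsilon\one$, where $\epsilon>0$. In each slot it serves each link with probability at least $\epsilon/C_{\max}$.

Given weights $w_l>0$, the \emph{regularity cost} and the \emph{backlog} of a policy $p$ are
\[
J(p)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E[w\cdot T[t]],\qquad
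B(p)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E|Q[t]|.
\]
The metric of \cite{LLE} is the case $w_l=\beta_l\lambda_l$. A policy is \emph{stable} if $B(p)<\infty$, and \emph{throughput-optimal} if it is stable for every $\lambda\in\Int\cR$. Define
\[
J_0=\inf_pJ(p),\qquad J^*=\inf_{p\text{ stable}}J(p),\qquad
B^*(\delta)=\inf\{B(p):J(p)\le J^*+\delta\}.
\]

\begin{definition}
A network is \emph{resetting} if, for each link $l$, there is a channel state $c^l$ in which $l$ is available and the available links form a feasible schedule. It is \emph{outage-free} if all links are always available.
\end{definition}

If the channels are independent across links and each is unavailable with positive probability, the network is resetting. Non-fading networks, including switches, are outage-free. Thus the two classes contain every network simulated in \cite{LLE}.

Below, $K,\kappa>0$ and $\rho\in(0,1)$ are constants that may change from line to line. They do not depend on time, on the parameters $V,b,\delta$, or on the policy in a lower bound. A constant $K_V$ may also depend on $V$. ``Almost every $\lambda$'' refers to Lebesgue measure, with $\cS$, $\pi$ and $w$ fixed.

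\section{Algorithm Design for Optimal Regularity}\label{sec:alg}

\subsection{Limits of the RSG Guarantee}

Consider a single-hop network with unit rates and $\beta_l=1$. As $\gamma\to\infty$, the upper bound of \cite[Proposition 4]{LLE} tends to $(L-1)|\lambda|$. With equal arrival rates this is twice the cost of round robin. With unequal rates the ratio to $J^*$ is unbounded. Indeed, fix $\lambda_1=1/4$ and let the other rates tend to zero. Serving link $l\ge2$ with probability $\sqrt{\lambda_l}$, and link $1$ otherwise, is stable and has cost tending to zero.

\subsection{The Look-Ahead Regular Service Policy}

Let $W(X)=\|Q\|^2+|T|$. A \emph{plan} is a policy for one frame of $m$ slots. For a frame that starts at $t_0$, put
\[
Y=\sum_{t=t_0}^{t_0+m-1}\big(Vw\cdot T[t]+|Q[t]|\big)+V^2\big(W(X[t_0+m])-W(X[t_0])\big).
\]

\begin{definition}[Look-Ahead Regular Service (LRS) Algorithm]
Fix an integer $V\ge1$ and let $m=V^3$. Use any plan in the first frame. At the start of each later frame, form the empirical distribution of all past pairs $(A[t],C[t])$. Follow a plan that minimizes the expectation of $Y$ when the slots of the frame are drawn independently from that distribution.
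\end{definition}

A frame can reach only $O(m^{2L})$ states, so backward induction finds the plan in time polynomial in $V$ for a fixed network.

\begin{proposition}\label{prop:thr}
For every $V$, the LRS Algorithm is throughput-optimal and has finite regularity cost. Moreover, suppose that from every starting state some possibly randomized plan has $\E Y\le my$ under the true distribution. Then the LRS Algorithm satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\E\big[Vw\cdot T[t]+|Q[t]|\big]\le y .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:thr}.
\end{IEEEproof}

\section{Regularity and Backlog Analysis}

Let $J_V$ and $B_V$ be the cost and the backlog of the LRS Algorithm. This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\lambda\in\Int\cR$. The following hold as $V\to\infty$ and $\delta\to0$.

(a) In every network, $J_V-J^*=O(V^{-1/2})$ and $B_V=O(V^{1/2})$. Hence $B^*(\delta)=O(1/\delta)$.

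(b) Suppose that the network is resetting or outage-free, and that $\Pr\{A_l[t]=0\}>0$ for all $l$. Then almost every $\lambda$ is of one of three types:
\[
\begin{array}{c|c|c|c}
\text{type}&B^*(\delta)&J_V-J^*&B_V\\\hline
\text{I}&O(1)&O(1/V)&O(1)\\
\text{II}&\Theta(\log(1/\delta))&O(V^{-1}\log V)&O(\log V)\\
\text{III}&\Theta(1/\delta)&O(V^{-1/2})&O(V^{1/2})
\end{array}
\]

(c) If the network in (b) is resetting, then almost every $\lambda$ is of type I when $J^*=J_0$, and of type II when $J^*>J_0$.
\end{theorem}

In each type, the choice $V=\lceil K\delta^{-2}\rceil$ gives cost at most $J^*+\delta$ with the order of backlog listed for $B^*(\delta)$. The assumption on zero arrivals is used only for the logarithmic lower bound.

\subsection{A Problem Without Queues}

An \emph{action} in channel state $c$ is a pair $a=(S,D)$ with $S\in\cS$ and $D_l\in\{0,c_lS_l\}$. We call $D$ the counted service. The action moves the counters from $s$ to $f(s,c,a)=((s_l+1)\one\{c_lS_l=0\})_l$.

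Let $\cM$ be the convex set of probability measures $\mu$ on triples $(s,c,a)$ under which $c$ has law $\pi$ and is independent of $s$, the vectors $f(s,c,a)$ and $s$ have the same law, and $J(\mu):=\E_\mu[w\cdot s]$ is finite. Put $r(\mu)=\E_\mu D$. To \emph{run} $\mu$ is to draw actions from $\mu(\cdot\mid s,c)$. This defines a Markov chain on the counter states charged by $\mu$, and we call $\mu$ \emph{irreducible} if that chain is. Define
\[
\Phi(x)=\inf\{J(\mu):\mu\in\cM,\ r(\mu)=x\},\qquad
g(\theta)=\sup_{\mu\in\cM}\big[\theta\cdot r(\mu)-J(\mu)\big].
\]
Both functions are convex. Channel-only rules show that $\Phi$ is finite on $\Int\cR$, and $g$ is finite on $\R^L$. Replacing $D_l$ by zero with some probability, which we call \emph{thinning}, shows that $\Phi$ is nondecreasing on $\R_+^L$.

A \emph{price} for $\lambda$ is a subgradient $\theta\in\partial\Phi(\lambda)$. Prices exist, and each satisfies
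\begin{equation}\label{eq:price}
\theta\ge0,\qquad g(\theta)=\theta\cdot\lambda-\Phi(\lambda),\qquad\lambda\in\partial g(\theta).
\end{equation}

\begin{lemma}\label{lem:h}
For each $\theta\in\R^L$ there is a function $h\ge0$ such that $h(s)-w\cdot s$ is nondecreasing, $w\cdot s-K\le h(s)\le K|s|$, and
\begin{equation}\label{eq:acoe}
h(s)=w\cdot s+g(\theta)+\sum_c\pi(c)\min_a\big[h(f(s,c,a))-\theta\cdot D\big].
\end{equation}
\end{lemma}

Let $\Delta(s,c,a)\ge0$ be the amount by which action $a$ exceeds the minimum in \eqref{eq:acoe}. We call the action \emph{conserving} if $\Delta=0$. Let $\cF_t$ be the history before $C[t]$ is revealed. Under any policy,
\begin{equation}\label{eq:slack}
\E[\Delta[t]\mid\cF_t]=\E\big[h(T[t+1])-h(T[t])+w\cdot T[t]-\theta\cdot D[t]+g(\theta)\mid\cF_t\big].
\end{equation}
This remains true if we also condition on future arrivals. Under conserving actions it gives
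\begin{equation}\label{eq:drift}
\E[h(T[t+1])\mid T[t]=s]\le h(s)-w\cdot s+K\le\rho h(s)+K.
\end{equation}

\begin{lemma}\label{lem:M}
Let $\cM_\theta$ be the set of maximizers in the definition of $g(\theta)$.

(a) $\cM_\theta$ consists of the members of $\cM$ that use only conserving actions, and $r(\cM_\theta)=\partial g(\theta)$.

(b) Every point of $\partial g(\theta)$ is a convex combination of the rates of $L+1$ irreducible members of $\cM_\theta$.

(c) Run an irreducible $\mu\in\cM_\theta$, fix one of its states $s_0$, and let $\tau=\min\{t\ge1:T[t]=s_0\}$. Then $\Pr_s\{\tau>n\}\le K(1+|s|)\rho^n$ for all its states $s$, with constants depending on $\mu$ and $s_0$.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:h}.
\end{IEEEproof}

\subsection{Lower Bound Analysis}\label{sec:lb}

Fix a price $\theta$ for $\lambda$. In this subsection all service is counted, so $D_l[t]=C_l[t]S_l[t]$. Define the \emph{loss} $\ell[t]=\Delta[t]+\theta\cdot N[t]\ge0$.

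\begin{proposition}\label{prop:id}
If $J(p)$ and $B(p)$ are finite, then
\[
\frac1n\sum_{t<n}\E[w\cdot T[t]]=\Phi(\lambda)+\frac1n\sum_{t<n}\E\ell[t]+o(1).
\]
In particular $J^*\ge\Phi(\lambda)$. Also, $J_0=-g(0)=\inf\Phi$.
\end{proposition}
\begin{IEEEproof}
Sum \eqref{eq:slack}, and use \eqref{eq:price} together with $\sum_{t<n}D[t]=\sum_{t<n}(A[t]+N[t])-Q[n]$. This gives the identity with error term $-\E[h(T[n])+\theta\cdot Q[n]]/n$. Since $|X[t]|$ starts at zero and grows by at most $K$ per slot,
\[
\kappa(\E|X[n]|)^2\le\sum_{t\le n}\E|X[t]|=O(n).
\]
So the error vanishes. The same argument for $T$ alone, with $\theta=0$, shows that $J(p)\ge-g(0)$ for all $p$. Conserving policies attain equality.
\end{IEEEproof}

The next bound uses a long run without arrivals. During such a run, a link must either waste service or go unserved for a long time.

\begin{proposition}\label{prop:log}
In any network, suppose that $\theta_l>0$ and $\Pr\{A_l[t]=0\}>0$ for some $l$. Then, for small $\delta$, every policy with $J(p)\le\Phi(\lambda)+\delta$ has $B(p)\ge\kappa\log(1/\delta)$.
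\end{proposition}
\begin{IEEEproof}
Let $\delta\le1$ and $B=\max(B(p),1)<\infty$. Call slot $t$ good if $Q_l[t]\le4B$ and $w\cdot T[t]\le4(\Phi(\lambda)+1)$. By Markov's inequality, the expected fraction of good slots is asymptotically at least $1/2$.

Condition on a history $\cF_t$ that makes $t$ good, and on link $l$ having no arrivals in the window $t,\dots,t+n-1$. Write $\E'$ for this conditional expectation, and take all sums over the window. By \eqref{eq:slack}, there is a constant $K_1$ with
\[
\E'\sum\Delta\ge w_l\,\E'\sum T_l-K_1n-K_1.
\]
Fix an integer $k$ with $w_lk\ge K_1+1$. If $l$ is served $\nu$ times in the window, then $T_l<k$ in at most $k(\nu+1)$ of its slots. Hence $\sum T_l\ge kn-k^2(\nu+1)$. Since there are no arrivals, $\nu\le4B+\sum N_l$. Therefore
\[
\E'\sum\big(\Delta+w_lk^2N_l\big)\ge n-w_lk^2(4B+1)-K_1.
\]
The right side is at least $1$ for some $n\le KB$. For that $n$ we have $\E'\sum\ell\ge\min(1,\theta_l/(w_lk^2))$. Averaging over $t$ and applying Proposition~\ref{prop:id} gives $n\delta\ge\kappa\Pr\{A_l[t]=0\}^n$. Thus $\delta\ge e^{-KB}$.
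\end{IEEEproof}

Now let the network be outage-free. Appendix~\ref{app:lin} shows that all members of $\cM_\theta$ are supported on one finite set. Take a member with maximal support, and let $\Omega_1,\dots,\Omega_k$ be the sets of triples used by its irreducible components. For a finite set $\Omega$ of triples, let $\cM(\Omega)$ be the polytope of members of $\cM$ supported on $\Omega$. Put $P_i=r(\cM(\Omega_i))$. A rate outside every $P_i$ forces the scheduler to keep moving between components.

\begin{proposition}\label{prop:lin}
Suppose that the network is outage-free and that $\lambda\notin\bigcup_iP_i$. Then, for small $\delta$, every policy with $J(p)\le\Phi(\lambda)+\delta$ has $B(p)\ge\kappa/\delta$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lin}.
\end{IEEEproof}

\subsection{Upper Bound Analysis}\label{sec:ub}

Small backlog is possible when conserving actions can push the queues in every direction.

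\begin{definition}
The vector $\lambda$ is \emph{steerable} at a price $\theta$ if there are $\zeta>0$ and irreducible measures $\mu_\sigma\in\cM_\theta$, indexed by $\sigma\in\{-1,1\}^L$, that share a state $s_0$ and satisfy $r(\mu_\sigma)=\lambda+\zeta\sigma$.
\end{definition}

\begin{lemma}\label{lem:ref}
Fix $K_0$. For each integer $b\ge1$ there is a policy, depending on the true statistics, such that for all $n$ and all starting states with $|X[0]|\le K_0$,
\begin{equation}\label{eq:ref}
\sum_{t<n}\E[w\cdot T[t]]\le n(\Phi(\lambda)+\delta_b)+Kb,\qquad \E W(X[n])\le Kb^2.
\end{equation}
One can always take $\delta_b=K/b$. If $\lambda$ is steerable at $\theta$, one can take $\delta_b=K|\theta|e^{-\kappa b}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ref}.
\end{IEEEproof}

\begin{proposition}\label{prop:ub}
For large $V$ and $1\le b\le V$, with either choice of $\delta_b$ in Lemma~\ref{lem:ref},
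\[
J_V\le\Phi(\lambda)+\delta_b+Kb/V,\qquad B_V\le V\delta_b+Kb.
\]
\end{proposition}
\begin{IEEEproof}
Under $p_0$, the one-slot drift of $W$ is at most $-2\epsilon|Q|-\epsilon|T|/C_{\max}+K$. Choose $K_0$ so that this is at most $-\kappa|X|$ when $|X|>K_0$. Consider the plan that uses $p_0$ until $|X|\le K_0$, and the policy of Lemma~\ref{lem:ref} for the rest of the frame.

For large $V$ we have $Vw\cdot T+|Q|\le V^2\kappa|X|$, so the first phase contributes at most zero to $\E Y$. By \eqref{eq:ref}, the second phase contributes at most
\[
m(V\Phi(\lambda)+V\delta_b+Kb)+KVb+KV^2b^2.
\]
The last two terms are at most $Kmb$, because $m=V^3$ and $b\le V$. So Proposition~\ref{prop:thr} applies with $y=V\Phi(\lambda)+V\delta_b+Kb$. Dropping the queue term bounds $J_V$. Subtracting the lower bound of Proposition~\ref{prop:id} bounds $B_V$.
\end{IEEEproof}

It remains to find the steerable rates. For resetting networks we need a fact about convex functions.

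\begin{lemma}\label{lem:convex}
Let $g:\R^L\to\R$ be convex. Suppose that for every $\eta>0$ there are an $\eta$-Lipschitz convex function $U$ and finitely many convex functions $f_j$ on $\R^L$ such that $g=\max_jf_j$ and every $U-f_j$ is convex. Then almost every point of $\bigcup_\theta\partial g(\theta)$ lies in the interior of $\partial g(\theta)$ for some $\theta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

\begin{proposition}\label{prop:steer}
(a) In a resetting network, almost every $\lambda\in\Int\cR$ is steerable at some price.

(b) In an outage-free network, for almost every $\lambda\in\Int\cR$ and each of its prices $\theta$, either $\lambda$ is steerable at $\theta$ or $\lambda\notin\bigcup_iP_i$.
\end{proposition}
\begin{IEEEproof}
(a) Call a policy \emph{eager} if it serves all available links in each of the states $c^1,\dots,c^L$. Since $h$ is strictly increasing in every coordinate, conserving policies are eager for every $\theta$. Under an eager policy, the channel sequence $(c^1,\dots,c^L)$ leads from any counter state to one fixed state $s_0$, whose entries are less than $L$.

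Divide time into blocks of $L$ slots. Let $\tau$ be the end of the first block that shows this sequence. Then $\tau/L$ is geometric with parameter $\pi_0=\prod_l\pi(c^l)$, whatever the policy. Put
\[
F_s(\theta)=\frac1{\E\tau}\sup_{\text{eager}}\E_s\sum_{t<\tau}\big(\theta\cdot D[t]-w\cdot T[t]\big).
\]
Each $F_s$ is finite, convex and $\sqrt L\,C_{\max}$-Lipschitz. Sum \eqref{eq:slack} up to $\tau$, starting from $s_0$. This is valid because the counters grow at most linearly and $\tau$ has all moments. Since $T[\tau]=s_0$, the expectation in the definition of $F_{s_0}$ equals $g(\theta)\E\tau-\E\sum_{t<\tau}\Delta[t]$. Hence $g=F_{s_0}$.

Dynamic programming over the first $n$ blocks now gives
\[
g=\max_jf_j,\qquad f_j=a_j+\sum_{s\in H_n}p_{js}F_s,\qquad H_n=\{0,\dots,(n+1)L\}^L.
\]
Here $j$ ranges over the finitely many deterministic eager plans for these blocks, $a_j$ is affine in $\theta$, and
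\[
p_{js}=\Pr\nolimits_j\{\tau>nL,\ T[nL]=s\}\le(1-\pi_0)^n.
\]
Let $U=(1-\pi_0)^n\sum_{s\in H_n}F_s$. Each $U-f_j$ is convex, and the Lipschitz constant of $U$ is $O(n^L(1-\pi_0)^n)$, which tends to zero.

By Lemma~\ref{lem:convex} and \eqref{eq:price}, almost every $\lambda\in\Int\cR$ is interior to some $\partial g(\theta)=r(\cM_\theta)$. This $\theta$ is a price for $\lambda$, since $\Phi(x)\ge\theta\cdot x-g(\theta)$ with equality on $r(\cM_\theta)$. Under any member of $\cM_\theta$, the state $s_0$ is reachable from every state. So every member is irreducible and charges $s_0$, and $\lambda$ is steerable.

(b) There are countably many polytopes $r(\cM(\Omega))$ with $\Omega$ finite. Discard their boundaries. A remaining $\lambda\in P_i$ is interior to $P_i$, and so is each $\lambda+\zeta\sigma$ for small $\zeta$. Each of these points is the rate of a mixture in $\cM(\Omega_i)$ that gives positive weight to a measure with support $\Omega_i$. These mixtures are irreducible and have the same states.
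\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $b=\lceil\sqrt V\rceil$ and $\delta_b=K/b$ in Proposition~\ref{prop:ub}. With Proposition~\ref{prop:id}, this gives $J^*=\Phi(\lambda)$ and part (a).

Suppose that $\lambda$ is steerable at $\theta$. If $\theta=0$, then $J^*=J_0$, and $b=1$ gives type I. If $\theta\ne0$, then $J_0\le J(\mu_{-\one})=J^*-\zeta|\theta|<J^*$. In this case $b=\lceil\kappa^{-1}\log V\rceil$ and Proposition~\ref{prop:log} give type II.

If the network is outage-free and $\lambda\notin\bigcup_iP_i$, then part (a) and Proposition~\ref{prop:lin} give type III. Parts (b) and (c) now follow from Proposition~\ref{prop:steer}.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Logarithmic Backlog}

Take two conflicting links with $w=(1,1)$, Bernoulli arrivals, and independent ON-OFF channels that are ON with probability $q\in(0,1)$. At $\theta=0$, the function $h$ constructed in Appendix~\ref{app:h} is symmetric. So a conserving action serves an available link whenever there is one, and prefers the larger counter. This rule has a unique stationary law, under which each link is served at rate $q-q^2/2$.

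If $\lambda_1>q-q^2/2$, it follows that $\lambda\notin r(\cM_0)$, and hence that $J^*>J_0$. Almost every such $\lambda\in\Int\cR$ has $B^*(\delta)=\Theta(\log(1/\delta))$.

\subsection{Linear Backlog on an Open Set}

Take eight non-fading links of unit rate. The conflict graph has triangles $\{1,2,3\}$ and $\{4,5,6\}$. Link $7$ conflicts with links $1$ and $4$, and link $8$ conflicts with links $1$ and $5$. Let $w_1=\dots=w_6=5$ and $w_7=w_8=1$.

\begin{proposition}
In this network, $B^*(\delta)=\Theta(1/\delta)$ whenever $0<\lambda_l<1/3$ for $l\le6$, $\min(\lambda_7,\lambda_8)>1/3$, and $\lambda_7+\lambda_8<1$.
\end{proposition}
\begin{IEEEproof}
Under any $\mu\in\cM$, the three counters of a triangle are distinct. Call a state perfect if they are $\{0,1,2\}$ in both triangles. Three consecutive states that are not all perfect have total cost at least $95$.

Along three perfect states, both triangles follow round robin. The three values of $s_7$ then sum to at least $1$ if $s_1=s_4$, and to at least $3$ otherwise. The same holds for $s_8$ with $s_5$ in place of $s_4$. Since $s_4\ne s_5$, the total cost is at least $94$. Hence $J(\mu)\ge94/3$, and equality requires all states to be perfect.

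Round robin with links $1$ and $4$ aligned attains $94/3$ and gives links $(7,8)$ the rates $(2/3,1/3)$. Aligning links $1$ and $5$ gives $(1/3,2/3)$ at the same cost. Mixing and thinning these schedules shows that $\lambda\in\Int\cR$ and that $\theta=0$ is a price for $\lambda$.

Within one component $\Omega_i$ the alignment never changes. So $P_i$ lies in $\{x_7\le1/3\}$ or in $\{x_8\le1/3\}$, and it does not contain $\lambda$. Proposition~\ref{prop:lin} and Theorem~\ref{thm:main}(a) finish the proof.
\end{IEEEproof}

Here $\Phi$ is constant near $\lambda$. Thus the local shape of the optimal cost does not by itself determine the tradeoff.

\section{Conclusion}

A throughput-optimal scheduler can come within $\delta$ of the optimal service regularity with backlog $O(1/\delta)$, and this order cannot be lowered in general. In resetting networks, logarithmic backlog suffices at almost every rate vector. Under the assumptions of Theorem~\ref{thm:main}(b), one algorithm attains the optimal order almost everywhere. We have not determined the order at the exceptional rates, or in networks that belong to neither class. It also remains open whether these tradeoffs can be attained with computation comparable to that of the RSG Algorithm.

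\appendices

\section{Proof of Proposition~\ref{prop:thr}}\label{app:thr}

Let $X_k$ be the state after $k\ge1$ frames. Let $\varepsilon_k$ be the total variation distance between the empirical and the true distributions at that time. Every plan has $|Y|\le K_V(1+|X_k|)$. So the true conditional mean of $Y$ under the chosen plan exceeds that under any other plan by at most $e_k=K_V\varepsilon_k(1+|X_k|)$. (If $w_l=\beta_l\lambda_l$ and only $\beta$ is known, using the empirical mean of $A_l$ in the weight adds an error of the same form.)

Hoeffding's inequality gives $\Pr\{\varepsilon_k>k^{-1/4}\}\le Ke^{-\kappa\sqrt k}$. Since $|X_k|\le K_Vk$,
\begin{equation}\label{eq:err}
\E e_k\le K_Vk^{-1/4}(1+\E|X_k|).
\end{equation}

Consider a frame from $X=(Q,T)$ to $X'=(Q',T')$. Let $R$ be the sum of $T_l$ over the links served in the frame, and let $Y_0=m(Vw\cdot T+|Q|)$. Within the frame, each queue stays within $Km$ of its initial value. Each counter stays within $m$ of its initial value until it is served, and is at most $m$ afterwards. Hence, on every sample path,
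\[
\big|Y-Y_0-V^2(\|Q'\|^2-\|Q\|^2)+\Gamma\big|\le K_V
\]
for some $\Gamma$ with $V^2R\le\Gamma\le M_VR$, where $M_V=V^2+Vm\max_lw_l$.

Under $p_0$ we have $\E\|Q'\|^2\le\|Q\|^2-2\epsilon|Q|+Km$ and $\E R\ge\epsilon|T|/C_{\max}$. So $p_0$ has $\E[Y-Y_0]\le-\kappa|X|+K_V$.

Put $\widetilde W(X)=V^2\|Q\|^2+M_V|T|$. Under every plan $|T'|\le|T|-R+Lm$, and therefore $\widetilde W(X')-\widetilde W(X)\le Y-Y_0+K_V$. Comparing the chosen plan with $p_0$ gives
\[
\E\widetilde W(X_{k+1})-\E\widetilde W(X_k)\le-\kappa\E|X_k|+K_V+\E e_k.
\]
By \eqref{eq:err}, the right side is at most $-\frac\kappa2\E|X_k|+K_V$ for large $k$. Summing shows that the averages of $\E|X_k|$ are bounded. Thus $J_V$ and $B_V$ are finite.

It now follows from \eqref{eq:err} that the averages of $\E e_k$ tend to zero. For the second claim, sum $\E Y\le my+\E e_k$ over the frames. The terms in $W$ telescope, and $W\ge0$.

\section{Proofs of Lemmas~\ref{lem:h} and~\ref{lem:M}}\label{app:h}

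\emph{The optimality equation.} Let $v_\alpha(s)$ be the optimal $\alpha$-discounted cost for the one-slot cost $w\cdot s-\theta\cdot D$. It is nondecreasing in $s$, because the action sets do not depend on $s$. The rule $p_0$ shows that $(1-\alpha)|v_\alpha(0)|\le K$.

Run an optimal policy from $0$. Let $\tau_l\le\infty$ be the slot just after the first service of link $l$. Since $v_\alpha\ge v_\alpha(0)$,
\[
v_\alpha(0)\ge\E\sum_{t<\tau_l}\alpha^t(w_lt-K)+\E[\alpha^{\tau_l}]\,v_\alpha(0).
\]
Using $1-\alpha^{\tau_l}=(1-\alpha)\sum_{t<\tau_l}\alpha^t$, we get $\E\sum_{t<\tau_l}\alpha^t(w_lt-K)\le0$ with a larger $K$. The factor $w_lt-K$ is at least $1$ after a bounded number of slots, so $\E\sum_{t<\tau_l}\alpha^t\le K$.

Copying this policy from state $s$ costs an additional $\sum_lw_ls_l\E\sum_{t<\tau_l}\alpha^t$. Hence $0\le v_\alpha(s)-v_\alpha(0)\le K|s|$. Along a subsequence $\alpha\uparrow1$, these differences converge pointwise to a nondecreasing function $h$, and $(1-\alpha)v_\alpha(0)$ converges to some $-\bar g$. The discounted Bellman equation yields \eqref{eq:acoe} with $\bar g$ in place of $g(\theta)$. That equation shows that $h(s)-w\cdot s$ is nondecreasing and bounded below.

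Integrating it against $\mu\in\cM$ gives
\[
\bar g-[\theta\cdot r(\mu)-J(\mu)]=\E_\mu\Delta\ge0.
\]
Under a conserving policy, the expected frequencies of the triples have bounded mean cost by \eqref{eq:drift}. They are therefore tight, and any limit point is a member of $\cM$ with $\E_\mu\Delta=0$. So $\bar g=g(\theta)$. This proves Lemma~\ref{lem:h} and the first claim of Lemma~\ref{lem:M}(a).

\emph{The subdifferential.} The sets $\{\mu\in\cM:J(\mu)\le K\}$ are compact in total variation, by tightness and Fatou's lemma. Hence $\cM_\theta$ is compact and convex. Clearly $r(\cM_\theta)\subseteq\partial g(\theta)$.

For a direction $u$, choose $\mu_\eta\in\cM_{\theta+\eta u}$. Then $g(\theta+\eta u)-g(\theta)\le\eta\,u\cdot r(\mu_\eta)$. As $\eta\downarrow0$, the costs $J(\mu_\eta)$ stay bounded, and every limit point lies in $\cM_\theta$. So the directional derivative $g'(\theta;u)$ is at most $\max_{\cM_\theta}u\cdot r$. This proves the reverse inclusion.

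By the Krein--Milman theorem, each extreme point of $r(\cM_\theta)$ is the rate of an extreme point of $\cM_\theta$. Such a measure is irreducible, since otherwise it would split over its recurrent classes. Carath\'eodory's theorem now gives (b).

\emph{Return times.} Put $H=1+h$ and $u(s)=\E_s\tau$. By \eqref{eq:drift}, $h$ has drift at most $-1$ outside a finite set, so the mean time to reach that set is at most $h(s)$. Positive recurrence then gives $u\le KH$ on the states of $\mu$.

Also $\E_sH(T[1])\le\rho H(s)+K_1$ for some $K_1$, and $\E_s[u(T[1]);\tau>1]=u(s)-1$. Thus $\widetilde H=H+K_1u$ satisfies
\[
\E_s[\widetilde H(T[1]);\tau>1]\le\rho H(s)+K_1u(s)\le\rho'\widetilde H(s)
\]
for some $\rho'<1$. Iterating, and using $1\le\widetilde H(s)\le K(1+|s|)$, proves (c).

\section{Proof of Proposition~\ref{prop:lin}}\label{app:lin}

We use Hoffman's bound \cite{Hof}: for a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

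\emph{Finite support.} Without outages, the possible next states do not depend on $c$. So the minima in \eqref{eq:acoe} for different $c$ differ by at most $K$. For every triple, with next state $s'$, this gives
\[
h(s')\le h(s)-w\cdot s+K+\Delta\le\rho h(s)+K_1+\Delta.
\]
Hence $\varphi=(h-K_1/(1-\rho))^+$ satisfies
\begin{equation}\label{eq:phi}
\varphi(s')\le\rho\varphi(s)+\Delta.
\end{equation}
The set $F=\{\varphi<1\}$ is finite. Let $\Omega$ be the set of conserving triples with $s\in F$. For $\mu\in\cM_\theta$, inequality \eqref{eq:phi} gives $\E_\mu\varphi=0$. Thus $\cM_\theta=\cM(\Omega)$.

\emph{Bad slots are rare.} We may assume that $B(p)<\infty$. By Proposition~\ref{prop:id}, the long-run mean loss is at most $\delta$. Call a slot bad if its triple is outside $\bigcup_i\Omega_i$ or if $\theta\cdot N[t]>0$.

By \eqref{eq:phi}, the long-run expected frequency of states outside $F$ is at most $K\delta$. The same bound holds for nonconserving triples with $s\in F$, since there are finitely many of them. It also holds for slots with $\theta\cdot N[t]>0$, since $N[t]$ is an integer vector.

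The expected frequencies of all triples satisfy the independence equations of $\cM$ exactly, and the balance equations up to $o(1)$. Their restriction to $\Omega$ therefore violates the system defining $\cM(\Omega)$ by at most $K\delta+o(1)$. All members of $\cM(\Omega)$ vanish outside $\bigcup_i\Omega_i$. By Hoffman's bound, bad slots have long-run expected frequency at most $K_2\delta$, for a constant $K_2$.

\emph{Windows without bad slots.} The closed set $\mathcal X=\{x\ge\lambda:\theta\cdot(x-\lambda)=0\}$ meets no $P_i$. Otherwise, thinning the coordinates with $\theta_l=0$ would keep the states and keep all actions conserving, and would put $\lambda$ in $P_i$. Let $d>0$ be the $\ell^1$ distance from $\mathcal X$ to $\bigcup_iP_i$.

Consider the window $t,\dots,t+n-1$, and denote averages over it by bars. Put
\[
\Xi=\sum_{s\in F}\sum_c\Big|\frac1n\sum_{u=t}^{t+n-1}\one\{T[u]=s\}\big(\one\{C[u]=c\}-\pi(c)\big)\Big|.
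\]
The inner sums have bounded martingale differences, so $\E\Xi\le K/\sqrt n$.

Suppose that the window has no bad slot. The components are closed and have disjoint states, so all its triples lie in one $\Omega_i$. Their empirical distribution violates the system defining $\cM(\Omega_i)$ by at most $\Xi+1/n$. So $\bar D$ is within $K(\Xi+1/n)$ of $P_i$. On the other hand, $\lambda+\bar N\in\mathcal X$ and $\bar D=\bar A+\bar N-(Q[t+n]-Q[t])/n$. Hence
\[
d\le K(\Xi+1/n)+|\bar A-\lambda|+\big(|Q[t]|+|Q[t+n]|\big)/n.
\]
Taking expectations and averaging over $t$ gives
\[
d(1-K_2\delta n)\le K/\sqrt n+2B(p)/n.
\]
The choice $n=\lfloor1/(2K_2\delta)\rfloor$ proves the proposition.

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

Both policies run measures on a virtual counter vector $\widetilde T$ and apply the resulting schedules to the real network. Once link $l$ has been served, $T_l=\widetilde T_l$.

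\subsection{The General Case}

Take a price $\theta$. By \eqref{eq:price} and Lemma~\ref{lem:M}(b), $\lambda$ is a convex combination $\sum_{i=0}^L\alpha_ir(\mu_i)$ with irreducible $\mu_i\in\cM_\theta$. Then $\sum_i\alpha_iJ(\mu_i)=\Phi(\lambda)$.

The policy repeats the following round. For each $i$, it draws a fresh $\widetilde T$ from the stationary law of $\mu_i$ and runs $\mu_i$ for $\lceil\alpha_ib\rceil$ slots. It then runs $p_0$ for $k_0$ slots, where $k_0$ is a constant with $k_0\epsilon\ge(L+1)C_{\max}+1$. A round has between $b$ and $b+K$ slots.

\emph{Counters.} Measure time from the start of a $\mu_i$ segment. If link $l$ has not been served before time $t$, then $\widetilde T_l[t]\ge t$. Hence
\[
\E T_l[t]\le\E_{\mu_i}s_l+\E T_l[0]\;\mu_i\{s_l\ge t\}.
\]
Thus such a segment raises $\E T_l$ by at most $K$. A $p_0$ segment multiplies it by at most $\rho$ and adds at most $k_0$. It follows that $\E|T[t]|\le K$ at all times.

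Since $\sum_{t\ge0}\mu_i\{s_l\ge t\}$ is finite, the mean cost of a round is at most $b\Phi(\lambda)+K$. The first $n$ slots meet at most $n/b+1$ rounds. This proves the first bound in \eqref{eq:ref} with $\delta_b=K/b$.

\emph{Queues.} For the chain of $\mu_i$, take $\tau$ as in Lemma~\ref{lem:M}(c) and put $u(s)=\E_s\sum_{t<\tau}(D_l[t]-r_l(\mu_i))$. Then $u(s_0)=0$ by the renewal-reward theorem, and $u(s)^2\le K\E_s\tau^2\le K(1+|s|)$. So the variables
\[
D_l[t]-r_l(\mu_i)+u(\widetilde T[t+1])-u(\widetilde T[t])
\]
are stationary square-integrable martingale differences. The counted service in a segment therefore has variance at most $Kb$.

Let $\xi$ be the sum of $A_l-D_l$ over a round. These sums are i.i.d.\ across rounds, with $|\xi|\le Kb$, $-K\le\E\xi\le-1$ and $\E\xi^2\le Kb$. For $\eta=\kappa/b$ with $\kappa$ small,
\[
\E e^{\eta\xi}\le1+\eta\E\xi+\eta^2\E\xi^2\le1.
\]
By the maximal inequality for supermartingales, the largest partial sum of independent copies of $\xi$ exceeds $z$ with probability at most $e^{-\eta z}$. Finally,
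\[
Q_l[n]\le Q_l[0]+\max_{0\le t\le n}\sum_{v=t}^{n-1}(A_l[v]-D_l[v]),
\]
and the incomplete rounds at the two ends contribute at most $Kb$. Hence $\E Q_l[n]^2\le Kb^2$.

\subsection{The Steerable Case}

Start with $\widetilde T[0]=s_0$ and $Z[0]=0$, and update
\[
Z_l[t+1]=\max\{Z_l[t]+A_l[t]-D_l[t],\,-b\}.
\]
Then $Q_l[t]\le Z_l[t]+b+K_0$. Let $0=t_0<t_1<\cdots$ be the visits of $\widetilde T$ to $s_0$. At time $t_k$, set $\sigma_l=1$ if $Z_l[t_k]\ge0$ and $\sigma_l=-1$ otherwise. Run $\mu_\sigma$ until $t_{k+1}$.

Fix a link $l$ and a cycle, of length $\tau$. Let $z$ and $z'$ be the values of $Z_l$ at its two ends, and let $\xi$ be the sum of $A_l-D_l$ over it. By the renewal-reward theorem, $\E[\sigma_l\xi\mid\cF_{t_k}]\le-\zeta$. By Lemma~\ref{lem:M}(c), $\tau$ has an exponential tail, uniformly in $\sigma$.

Put $M=A_{\max}+C_{\max}$. Since $z+\xi\le z'\le\max\{z+\xi,M\tau\}$ and $|\xi|\le M\tau$,
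\[
e^{\eta|z'|}\le e^{\eta|z|}e^{\eta\sigma_l\xi}+2e^{\eta M\tau}.
\]
Choose $\eta>0$ small and then $\eta'>0$ small, both independently of $b$. We obtain
\[
\E\big[e^{\eta|z'|+\eta'\tau}\mid\cF_{t_k}\big]\le\rho e^{\eta|z|}+K,\qquad
\E\big[e^{(\eta M+\eta')\tau}\mid\cF_{t_k}\big]\le K.
\]
Fix $n$ and let $y_k=\E[e^{\eta|Z_l[t_k]|+\eta't_k};\,t_k\le n]$. Then $y_0=1$ and $y_{k+1}\le\rho y_k+K\E[e^{\eta't_k};t_k\le n]$. The $t_k$ are distinct integers, so $\sum_ky_k\le Ke^{\eta'n}$. If $t_k\le n<t_{k+1}$, then
\[
e^{\eta|Z_l[n]|}\le e^{\eta|Z_l[t_k]|+\eta'(t_k-n)}\,e^{(\eta M+\eta')(t_{k+1}-t_k)}.
\]
Summing over $k$ gives $\E e^{\eta|Z_l[n]|}\le K$. Together with \eqref{eq:drift}, this proves the second bound in \eqref{eq:ref}.

The barrier at $-b$ raises $Z_l$ by at most $C_{\max}$ in a slot, and only when $Z_l<C_{\max}-b$. That event has probability at most $Ke^{-\eta b}$. Hence
\[
\sum_{t<n}\E D_l[t]\le n\big(\lambda_l+Ke^{-\eta b}\big)+K.
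\]
All actions are conserving for $\widetilde T$. So \eqref{eq:slack} and \eqref{eq:price} give
\[
\sum_{t<n}\E[w\cdot\widetilde T[t]]\le n\big(\Phi(\lambda)+K|\theta|e^{-\eta b}\big)+K.
\]
Every link is served in the first cycle, since its virtual counter returns to its initial value. Passing from $\widetilde T$ to $T$ therefore adds at most $K\E t_1\le K$ to the total.

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

For a convex function $f$ on $\R^L$, let $\MA[f](E)$ be the volume of $\bigcup_{\theta\in E}\partial f(\theta)$. We use the following standard facts about this Monge--Amp\`ere measure \cite[Chapter 2]{Fig}. It is a locally finite Borel measure, and it is determined locally by $f$. It has density $\det\nabla^2f$ when $f$ is smooth. Locally uniform convergence of convex functions implies convergence of their measures against compactly supported continuous functions.

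By mollification, $\MA[f+u]\ge\MA[f]$ for every convex $u$. Given $U$, we may therefore define the nonnegative measure $\Lambda[f]=\MA[f+U]-\MA[f]$.

\emph{Step 1: if $G=\max(f_0,\dots,f_k)$ with $k<L$, and all $f_j$ and $U-f_j$ are convex, then $\MA[G]\le\Lambda[G]$.}
By continuity, we may mollify $U$ and the $f_j$ with the same kernel and replace $G$ by $\varepsilon\log\sum_je^{f_j/\varepsilon}$. The Hessian of this function is $H_1+H_2$, where $H_1$ is a convex combination of the Hessians $\nabla^2f_j$, and $\varepsilon H_2$ is a covariance matrix of the $k+1$ gradients. Thus $0\preceq H_1\preceq\nabla^2U$, and $H_2\succeq0$ is singular. We claim that
\[
\det(H_1+H_2+\nabla^2U)\ge\det(2H_1+H_2)\ge2\det(H_1+H_2).
\]
The first inequality is monotonicity of the determinant. The second is trivial if $H_1+H_2$ is singular. Otherwise, change coordinates so that $H_1+H_2$ is the identity. Then the eigenvalues of $H_1$ lie in $[0,1]$ and one of them equals $1$, which proves it. Passing to the limit gives $\MA[G+U]\ge2\MA[G]$.

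\emph{Step 2: if $G\le g$ is convex, then $\Lambda[G](E)\le\Lambda[g](E)$ for Borel sets $E\subseteq\{G=g\}$.}
By inner regularity we may take $E$ compact. The function $g_\varepsilon=\max(G+\varepsilon,g)$ equals $G+\varepsilon$ near $E$, and tends uniformly to $g$ as $\varepsilon\downarrow0$. So
\[
\Lambda[G](E)=\limsup_{\varepsilon\downarrow0}\Lambda[g_\varepsilon](E)\le\Lambda[g](E).
\]

\emph{Step 3: a set of small measure.}
Fix a closed ball $\Theta$. Take $U$ and the $f_j$ from the hypothesis, with $\eta=1/n$. For a tuple $I=(j_0,\dots,j_k)$ with $k<L$, let $G_I=\max_if_{j_i}$. Let $E_{n,I}$ be the set of $\theta\in\Theta$ such that
\[
G_I(\theta)=g(\theta)\quad\text{and}\quad
\partial\Big(g+2\sum_{i=0}^kf_{j_i}\Big)(\theta)\subseteq(2k+3)\,\partial G_I(\theta).
\]
This set is Borel, since the inclusion can be tested on directional derivatives in rational directions. For Borel $E\subseteq E_{n,I}$, Steps 1 and 2 give
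\[
\MA[g](E)\le\MA\Big[g+2\sum_if_{j_i}\Big](E)\le(2L+1)^L\MA[G_I](E)\le(2L+1)^L\Lambda[g](E).
\]
Split $E_n=\bigcup_IE_{n,I}$ into disjoint sets of this kind. Then
\[
\MA[g](E_n)\le(2L+1)^L\big(\MA[g+U](\Theta)-\MA[g](\Theta)\big).
\]
The right side tends to zero as $n\to\infty$, because $\partial(g+U)(\Theta)$ lies within distance $1/n$ of the compact set $\partial g(\Theta)$.

\emph{Step 4: if $\theta\in\Theta$ and $\partial g(\theta)$ has dimension $k<L$, then $\theta\in E_n$ for all large $n$.}
Choose a simplex of maximal $k$-dimensional volume in $\partial g(\theta)$. Its vertices $v_0,\dots,v_k$ can be taken to be extreme points, since the volume is convex in each vertex. By maximality and Cramer's rule, every point of $\partial g(\theta)$ has barycentric coordinates in $[-1,1]$.

The set $\partial g(\theta)$ is the convex hull of the sets $\partial f_j(\theta)$ with $f_j(\theta)=g(\theta)$. So each $v_i$ lies in one such set, say $\partial f_{j_i}(\theta)$. That set has diameter at most $2/n$, because a translate of it lies in $\partial U(\theta)$.

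Take $x\in\partial g(\theta)$ and $y_i\in\partial f_{j_i}(\theta)$. Each barycentric coordinate of $(x+2\sum_iy_i)/(2k+3)$ is at least $(-1+2-O(1/n))/(2k+3)$, uniformly in these choices. For large $n$ this is positive, so the point lies in the simplex. The simplex is contained in $\partial G_I(\theta)$, and hence $\theta\in E_{n,I}$.

By Steps 3 and 4 and Fatou's lemma, the subdifferentials of dimension less than $L$ at points of $\Theta$ cover a null set. Let $\Theta$ increase to $\R^L$. The full-dimensional subdifferentials have disjoint interiors, so there are countably many of them, and their boundaries are null. This proves the lemma.

\end{document}
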